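# Sharp Margin Exponents for Multiple-Instance Learning with Infinitely Many Shapelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suehiro et al. (2018) proved a generalization bound for convex combinations of shapelet-based classifiers that is proportional to $1/\rho$, where $\rho$ is the margin. We lower this power of $1/\rho$ in every case of their theorem, and we determine the best power for the linear and Gaussian kernels. The main result concerns smooth kernels on a bounded part of $\mathbb R^\ell$ and bags of at most $r$ instances. Although the shapelets range over an infinite-dimensional ball, the generalization gap on $m$ bags is at most $\rho^{-r\ell/(r\ell+r+1)-o(1)}/\sqrt m$. For the Gaussian kernel this exponent is optimal for all $\ell\ge1$ and $r\ge2$, and no exponent below $1$ is possible if the bag size is unlimited. For the linear kernel the optimal exponent is $(\ell-1)/(\ell+2)$, however large the bags are.

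## 1 Introduction

In Multiple-Instance Learning (MIL; Dietterich et al., 1997), a label is attached to a finite set of instances, called a bag. Given a feature map $\Phi$ and a vector $u$, called a shapelet, one can score a bag by

$$h_u(B)=\max_{x\in B}\langle u,\Phi(x)\rangle .$$

Suehiro et al. (2018, 2020) use boosting to learn convex combinations $g=\sum_u w_uh_u$ over an infinite set $U$ of shapelets. Their main theorem bounds the difference between the generalization error and the empirical margin loss by

$$O\left(\frac{R\sqrt{d^*\log|P_S|}}{\rho\sqrt m}\right).\tag{1}$$

Here $R$ bounds the feature norms, $P_S$ is the set of training instances, and $d^*$ is a sample-dependent VC dimension.

The proof of (1) divides the Rademacher complexity of the base class by $\rho$. For the unit ball $U$, that complexity is already of order $R/\sqrt m$ on singleton bags. Better estimates of it therefore cannot change the factor $1/\rho$. We study the *margin exponent*: the infimum of the numbers $\alpha$ for which $1/\rho$ can be replaced by $1/\rho^\alpha$.

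### 1.1 Our Contributions

We obtain the following exponents, where $r\geq 2$ and $\ell'=\max\{\ell,3\}$.

| Kernel | Shapelets | Bag size | Margin exponent |
|---|---|---|---|
| Gaussian, on a cube in $\mathbb R^\ell$ | unit ball | at most $r$ | $r\ell/(r\ell+r+1)$ |
| Gaussian, on a cube in $\mathbb R^\ell$ | unit ball | unlimited | not below $1$ |
| linear, $\ell\ge2$ | unit ball | at most $r$, or unlimited | $(\ell-1)/(\ell+2)$ |
| Gaussian, on $\mathbb R^\ell$ | $\{\Phi(z)\}$, signed weights | at most $r$ | $\ell'/(\ell'+3)$ |

The upper bound in the first row holds for every smooth kernel. The exponent increases with the bag size but stays below $\ell/(\ell+1)$. In the last two rows our bounds are tight, for small margins, up to factors depending only on $\ell$. In the last row this includes the dependence on $r$. We also improve (1) for arbitrary $\Phi$ and $U$.

### 1.2 Comparison to Related Work

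Sabato and Tishby (2012) proved dimension-free bounds for MIL that depend logarithmically on the bag size. Vardi et al. (2022) proved related bounds for max-pooling and showed that a logarithm of the number of patches is necessary. These bounds have margin exponent $1$.

Koltchinskii and Panchenko (2002) improved the dependence on the margin for boosting by using the entropy of convex hulls (Ball and Pajor, 1990; Carl, 1997). That route needs a base class with polynomial covering numbers, which the unit ball of the Gaussian kernel does not have. For the linear kernel, its direct application gives the exponent $(\ell-1)/(\ell+1)$.

For the linear kernel and bags $\{0,x\}$, the function $h_u$ is a ReLU unit. In that case the exponent $(\ell-1)/(\ell+2)$ corresponds to known approximation and entropy rates (Matoušek, 1996; Bach, 2017; Siegel and Xu, 2024). What we add in the third row is that arbitrarily large bags cost no more, for any distribution and without logarithmic factors.

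Several ideas in the proofs come from earlier work.

- Lemma 2 combines the packing argument of Dudley (1978) with the nesting used in multilevel range searching (Matoušek, 1993) and a hyperbolic-cross truncation.
- Lemma 3 adapts the multiscale arguments of Ball and Pajor, Carl, and Siegel and Xu.
- The net in Lemma 4 is a functional form of that of Bronshtein and Ivanov (1975).
- The lower bounds build on the nearly orthogonal ridge functions of Makovoz (1996) and Siegel and Xu.

## 2 Preliminaries

Let $\Phi$ map an instance space $\mathcal X$ into a separable Hilbert space, with $\|\Phi(x)\|\le R$, and let $U$ be a subset of the unit ball. The Gaussian kernel is $\langle\Phi(z),\Phi(x)\rangle=e^{-\sigma\|z-x\|^2}$, for which $R=1$. Bags are finite and nonempty. The sample $S=((B_i,y_i))_{i=1}^m$, with $y_i\in\{\pm1\}$, is drawn i.i.d. from a distribution $D$.

Write $\operatorname{aconv}(A)=\operatorname{conv}(A\cup-A\cup\{0\})$, and put

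$$H_U=\{h_u: u\in U\},\qquad G_U=\operatorname{aconv}(H_U)\supseteq\operatorname{conv}(H_U).$$

With $\operatorname{sign}(0)=1$, let

$$\mathcal E_D(g)=\Pr_D[\operatorname{sign} g(B)\ne y],\qquad \mathcal E_\rho(g)=\tfrac1m|\{i:y_ig(B_i)<\rho\}|.$$

Let $P_S=\bigcup_iB_i$ and $\Phi_{\rm diff}=\{\Phi(z)-\Phi(z'):z,z'\in P_S,\ z\neq z'\}$. The number $d^*$ in (1) is the VC dimension of $\{v\mapsto\operatorname{sign}\langle u,v\rangle:u\in U\}$ on $\Phi_{\rm diff}$. When $U$ is the unit ball, $d^*=\dim\operatorname{span}\Phi_{\rm diff}$.

A class *$\rho$-shatters* bags $B_1,\dots,B_n$ if, for each $y\in\{\pm1\}^n$, it contains a $g$ with $y_ig(B_i)\ge\rho$ for all $i$. The letters $c,C$ denote positive constants that may change from line to line. In Theorems 1 and 2 they depend only on their subscripts.

## 3 Generalization Bound of the Hypothesis Class

**Theorem 1.** *Let $0<\rho\le R$ and $0<\delta<1$. In each case below, with probability at least $1-\delta$, every $g\in G_U$ satisfies*

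$$\mathcal E_D(g)\le\mathcal E_\rho(g)+\frac{\kappa}{\sqrt m}+3\sqrt{\frac{\log(2/\delta)}{2m}}.$$

*(i) Let $\mathcal X$ be a cube in $\mathbb R^\ell$, and let all bags have at most $r$ instances. Suppose that each function $\langle u,\Phi(\cdot)\rangle$, $u\in U$, is uniformly within $\rho/4$ of a polynomial of degree at most $q$, where $q\ge1$. Then*

$$\kappa=\big(2q\log(eR/\rho)\big)^{C_{\ell,r}}\,(R/\rho)^{\frac{r\ell}{r\ell+r+1}}.$$

*(ii) For any $\Phi$ and $U$, with $d=\max\{2,\dim\operatorname{span}\Phi_{\rm diff}\}$,*

$$\kappa=C\sqrt d\,(R/\rho)^{\frac{d-1}{d+2}}.$$

*(iii) For the Gaussian kernel on $\mathbb R^\ell$ with any bandwidth, and $U=\{\Phi(z):z\in\mathbb R^\ell\}$,*

$$\kappa=C_\ell\,\bar r^{\frac3{2\ell'+6}}\rho^{-\frac{\ell'}{\ell'+3}},\qquad \text{where }\ \bar r=\tfrac1m\textstyle\sum_i|B_i|,\quad \ell'=\max\{\ell,3\}.$$

*(iv) For any $\Phi$ and $U$, with $v=C(d^*+1)\log(2\max_i|B_i|)$,*

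$$\kappa=C\sqrt v\,(R/\rho)^{\frac v{v+1}}.$$

The degree $q$ in (i) is small for smooth kernels. For the Gaussian kernel, the $k$-th directional derivatives of $\Phi$ have norm $((2\sigma)^k(2k-1)!!)^{1/2}\le(4\sigma)^{k/2}\sqrt{k!}$. Taylor's theorem then gives $q=O(\log(e/\rho))$ on a fixed cube, so the first factor in (i) is polylogarithmic. For any $C^\infty$ kernel on $\mathbb R^\ell$, the derivatives of $\Phi$ of each order are bounded on the cube, and Jackson's theorem gives $q=\rho^{-o(1)}$.

The next theorem shows that the exponents in (i)–(iii) cannot be lowered.

**Theorem 2.**

*(i) Fix a Gaussian kernel on a cube in $\mathbb R^\ell$, and let $U$ be the unit ball. Fix $r\ge2$ and $\eta>0$. For all sufficiently small $\rho$, the class $\operatorname{conv}(H_U)$ $\rho$-shatters at least $\rho^{-2r\ell/(r\ell+r+1)+\eta}$ bags of size $r$, and at least $\rho^{-2+\eta}$ bags of unrestricted size.*

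*(ii) Take the linear kernel on the ball of radius $R$ in $\mathbb R^\ell$, $\ell\ge2$, and let $U$ be the unit ball. If $\rho\le c_\ell R$, then $\operatorname{conv}(H_U)$ $\rho$-shatters at least $c_\ell(R/\rho)^{2(\ell-1)/(\ell+2)}$ bags of size two.*

*(iii) In the setting of Theorem 1(iii), let $r\ge2$ and $\rho\sqrt r\le c_\ell$. Then $G_U$ $\rho$-shatters at least $c_\ell\, r^{3/(\ell'+3)}\rho^{-2\ell'/(\ell'+3)}$ bags of size at most $r$.*

*Moreover, if a class $\rho$-shatters $n$ bags and $m\ge n$, there is a distribution on these bags for which, with probability at least $1-e^{-n/32}$, some $g$ in the class has $\mathcal E_D(g)\ge\mathcal E_\rho(g)+\frac18\sqrt{n/m}$.*

Signed weights are needed in (iii), since every convex combination there is a positive function. Both theorems are proved in Appendix A.

**Comparison with the existing bounds.** For the Gaussian kernel and the unit ball, distinct instances have linearly independent features. Thus $d^*=|P_S|-1$, and (1) gives no information once $|P_S|>m$. The dimension-free bounds of Section 1.2 give $1/(\rho\sqrt m)$ up to logarithms, and Theorem 1(i) improves this by a power of $\rho$.

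For the unit ball and any kernel, $d=\max\{2,d^*\}$. So (ii) removes $\log|P_S|$ from (1) and lowers the exponent. Part (iv) implies (1) for every $U$ with $d^*\ge1$. It combines known techniques and is included to cover the whole scope of (1).

The gains in the exponent concern small margins. The dimension-free bounds may be preferable when $\ell$ or $d$ is large compared with $\log(R/\rho)$, or when $r$ is large in (i).

## 4 Shapelet Learning by MIL

Following Suehiro et al., represent a time series of length $L$ by the bag of its at most $L-\ell+1$ windows of length $\ell$. Theorem 1 gives the following.

**Corollary 3.** *For time series of length $L$, the inequality of Theorem 1 holds with*

- *$\kappa=C\sqrt\ell\,(R/\rho)^{(\ell-1)/(\ell+2)}$ for the linear kernel and $\ell\ge2$, independently of $L$;*
- *$\kappa=C_\ell L^{3/(2\ell'+6)}\rho^{-\ell'/(\ell'+3)}$ for the Gaussian kernel and shapelets $\Phi(z)$;*
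- *$\kappa=O(\rho^{-\ell/(\ell+1)})$ for a fixed smooth kernel, the unit ball, and series with values in a fixed bounded interval, where the constant depends on these and on $\ell$ and $L$.*

We do not claim the lower bounds of Theorem 2 for bags of overlapping windows.

## A Supplementary Materials

### A.1 Proof of Theorem 1

Identify a function on bags with its vector of values on $S$, and measure distances by $\|f\|_S^2=\frac1m\sum_if_i^2$. For $G\subset\mathbb R^m$, let $\mathfrak R(G)=\frac1m\mathbb E\sup_{g\in G}\sum_i\sigma_ig_i$, where the $\sigma_i$ are independent uniform signs.

Let $\varphi$ equal $1$ on $(-\infty,\rho/4]$, equal $0$ on $[3\rho/4,\infty)$, and be linear in between. Put $\varphi\circ G=\{(\varphi(y_ig_i))_i:g\in G\}$. If $|g-\tilde g|\le\rho/4$, then

$$\mathbf 1[yg\le0]\le\varphi(y\tilde g)\le\mathbf 1[yg<\rho].$$

For a $[0,1]$-valued class, with probability at least $1-\delta$, every expectation exceeds its sample mean by at most $2\mathfrak R+3\sqrt{\log(2/\delta)/(2m)}$ (Mohri et al., 2018, Theorem 3.3). It therefore suffices to prove

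$$\mathfrak R(\varphi\circ G)\le\kappa/(2\sqrt m),\tag{2}$$

either for $G=G_U$ or for a fixed class $G$ that approximates $G_U$ uniformly within $\rho/4$.

**Lemma 1.** *If $G\subseteq\Gamma+W$ and $\Gamma$ is finite, then $\mathfrak R(\varphi\circ G)\le\frac2\rho\mathfrak R(W)+\sqrt{2\log|\Gamma|/m}$.*

*Proof.* For $b\in\Gamma$, let $Z_b=\frac1m\sup_{w\in W}\sum_i\sigma_i\varphi(y_i(b_i+w_i))$. The contraction inequality gives $\mathbb EZ_b\le\frac2\rho\mathfrak R(W)$. Changing one sign changes $Z_b$ by at most $2/m$, so $\mathbb Ee^{\lambda(Z_b-\mathbb EZ_b)}\le e^{\lambda^2/(2m)}$. The maximal inequality for subgaussian variables finishes the proof. ∎

The next lemma is the main step for (i). Let $\mathcal P$ be the set of polynomials of degree at most $q$ that are bounded by $2$ in absolute value on $[0,1]^\ell$. Write $h_p(B)=\max_{x\in B}p(x)$.

**Lemma 2.** *Let $w$ be a finitely supported distribution on $\mathcal P$, and let $J\ge1$ be an integer. Put*

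$$N=(2qJ)^{C}2^{\ell J},\qquad a=(2qJ)^{C}2^{-J(r+1)/(2r)},\qquad C=C_{\ell,r}.$$

*There is a subspace $V\subseteq L^2(w)$ of dimension at most $N$ such that, for every bag $B\subset[0,1]^\ell$ with $|B|\le r$, the function $p\mapsto h_p(B)$ is within $a$ of $V$.*

*Proof.* Let $\mu$ be the product of $w$ and Lebesgue measure on $[-2,2]$, and let $\chi_x(p,t)=\mathbf 1[p(x)<t]$. List $B$ as $x_1,\dots,x_r$, with repetitions if needed. Then

$$h_p(B)=2-\int_{-2}^2\prod_{k=1}^r\chi_{x_k}(p,t)\,dt.\tag{3}$$

*Nets.* We claim that for each measurable $A\subseteq\mathcal P\times[-2,2]$ and each $0\le j\le J$, there is a map $\pi_{A,j}$ of the cube into itself that takes at most $(2qJ)^C2^{\ell j}$ values and satisfies

$$\|x-\pi_{A,j}x\|_1\le2^{-j},\qquad\mu\big(A\cap\{\chi_x\ne\chi_{\pi_{A,j}x}\}\big)\le2^{-j}\mu(A).\tag{4}$$

If $\mu(A)=0$, a grid suffices. Otherwise define a random test as follows. With probability $1/2$ it is $p(x)<t$, with $(p,t)\sim\mu(\cdot\mid A)$. With probability $1/2$ it compares a uniformly chosen coordinate of $x$ with a uniform threshold in $[0,1]$. The test separates $x$ from $x'$ with probability

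$$\tfrac12\mu(\chi_x\ne\chi_{x'}\mid A)+\tfrac1{2\ell}\|x-x'\|_1 .$$

Suppose that this probability exceeds $\epsilon=2^{-j}/(2\ell)$ for all pairs among $M\ge2$ points. By a union bound, some $n=\lceil2\epsilon^{-1}\log M\rceil$ tests separate all the pairs. Any $n$ polynomials of degree at most $q$ in $\ell$ variables have at most $C_\ell(qn)^\ell$ sign patterns, zeros included (Warren, 1968; Pollack and Roy, 1993). Hence $M^{1/\ell}\le Cq2^j\log M$, which gives $M\le(2qJ)^C2^{\ell j}$. Mapping each point to a nearest member of a maximal separated set proves the claim.

*Expansion.* We expand the product in (3) one factor at a time. Suppose that, in some term, the first $k-1$ factors have been replaced by factors $\Delta_1,\dots,\Delta_{k-1}$ of levels $j_1,\dots,j_{k-1}$. Let $A$ be the set on which their product is nonzero, and let $J'=J-\sum_{i<k}j_i$. Put

$$x^{(J')}=\pi_{A,J'}x_k,\qquad x^{(j-1)}=\pi_{A,j-1}x^{(j)}\quad(1\le j\le J').$$

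Then

$$\chi_{x_k}=\chi_{x^{(0)}}+\sum_{j=1}^{J'}\big(\chi_{x^{(j)}}-\chi_{x^{(j-1)}}\big)+\big(\chi_{x_k}-\chi_{x^{(J')}}\big).$$

The first $J'+1$ summands are the choices for $\Delta_k$, and have levels $0,\dots,J'$. The last summand has level $J'$. It produces a *remainder term*, which we do not expand further. The process ends with *main terms* $\Delta_1\cdots\Delta_r$ and at most $r(J+1)^r$ remainder terms.

Given the earlier factors, a factor $\Delta_k$ of level $j$ is determined by one point in the range of $\pi_{A,j}$. The levels in a main term sum to at most $J$. So, over all bags, there are at most $(2qJ)^C2^{\ell J}$ distinct main terms. Let $V$ be spanned by their integrals over $t$ and the constant function.

*Remainders.* A remainder term takes values in $\{0,\pm1\}$, and its levels sum to exactly $J$. Let $f(p)$ be its integral over $t$. By (4), a factor of level $j$ multiplies the measure of the support by at most $2^{1-j}$. Therefore

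$$\|f\|_{L^1(w)}\le2^{r+2-J}.$$

Some factor has level at least $J/r$. It has the form $\chi_x-\chi_{x'}$ with $\|x-x'\|_1\le2^{1-J/r}$, and it vanishes unless $t$ lies between $p(x)$ and $p(x')$. Markov's inequality for polynomials bounds the partial derivatives of $p$ by $4q^2$. Therefore

$$\|f\|_\infty\le8q^22^{-J/r}.$$

Multiplying the two estimates gives $\|f\|^2_{L^2(w)}\le Cq^22^{-J(r+1)/r}$. Summing the norms of the remainders proves the lemma. ∎

For the other parts we use a convex version of the covering number. Let $M(H,a)$ be the least size of a set $A\subseteq H$ such that every $h\in H$ is within $a$ of $\operatorname{aconv}(A)$.

**Lemma 3.** *Suppose that $M(H,a)\le(L/a)^\beta$ for all $a>0$, where $\beta\ge2/3$ and $L\ge\rho$. Then, with a universal constant $C$,*

$$\mathfrak R(\varphi\circ\operatorname{aconv}H)\le C\sqrt{\beta/m}\,(L/\rho)^{\beta/(\beta+2)}.$$

*Proof.* Let $a_j=L2^{-j}$, and let $A_j$ attain $M(H,a_j)$. We may take $A_0=\emptyset$, because $M(H,a)=0$ for all $a>L$. For each $h\in A_j$, choose $h'\in\operatorname{aconv}(A_{j-1})$ within $a_{j-1}$ of $h$. Let $E_j$ be the set of the vectors $\pm(h-h')$. Then $|E_j|\le N_j:=2^{\beta j+1}$. For every $T$, induction gives

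$$\operatorname{aconv}H\subseteq\sum_{j=1}^T\operatorname{conv}(E_j\cup\{0\})+\{f:\|f\|_S\le a_T\}.$$

Put $n=(L/\rho)^{2\beta/(\beta+2)}$, and define the real number $J$ by $2^{\beta J}=n$. Then $L2^{-J}=\rho\sqrt n$. At level $j$, round each convex weight down to a multiple of $1/n_j$, where $n_j=n4^{J-j}$. Below, $s=|j-J|$.

The number of rounded weight vectors at level $j$ is at most $\binom{|E_j|+\lfloor n_j\rfloor}{\lfloor n_j\rfloor}$. Its logarithm is at most each of

$$n_j\log\big(e(1+N_j/n_j)\big)\qquad\text{and}\qquad N_j\log\big(e(1+n_j/N_j)\big).$$

Use the first bound for $j\ge J$ and the second for $j<J$. Each is then at most $C\beta n(1+s)2^{-2s/3}$. So the set $\Gamma$ of rounded sums has $\log|\Gamma|\le C\beta n$.

The rounding error at level $j$ lies in

$$W_j=\Big\{\sum_{e\in E_j}w_ee:\ 0\le w_e\le1/n_j,\ \sum_ew_e\le1\Big\}.$$

Each variable $X_e=\frac1m\sum_i\sigma_ie_i$ is subgaussian with parameter $b_j=a_{j-1}/\sqrt m=2^{J-j+1}\rho\sqrt{n/m}$. For $j<J$ we have $\mathfrak R(W_j)\le N_jb_j/n_j\le2\cdot4^{-s}b_j$. For $j\ge J$, take $\tau=b_j\sqrt{2\log(N_j/n_j)}$. Then

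$$\mathfrak R(W_j)\le\tau+\frac1{n_j}\sum_e\mathbb E(X_e-\tau)_+\le\tau+2b_j\le Cb_j\sqrt{\beta(1+s)}.$$

Hence $\sum_j\mathfrak R(W_j)\le C\rho\sqrt{\beta n/m}$. The ball of radius $a_T$ adds at most $a_T$. Apply Lemma 1 and let $T\to\infty$. ∎

The following lemma bounds $M$ without reference to the bag sizes.

**Lemma 4.** *Let $\Omega\subset\mathbb R^p$ be a closed ball of radius $1$, and let $f_i(z)=\max_{x\in B_i}k(z,x)$. Suppose that for $x\in B_i$, the gradient and the Hessian of $k(\cdot,x)$ have norm at most $\lambda_i$ on $\Omega$. Put $\Lambda^2=\frac1m\sum_i\lambda_i^2>0$. For $0<\eta\le1$ there is a set $Z\subset\Omega$ with $|Z|\le(7/\eta)^p$ such that every vector $f(z)$, $z\in\Omega$, is within $2\Lambda\eta^{3/2}$ of $\operatorname{conv}f(Z)$.*

*Proof.* Center $\Omega$ at the origin. The function $\tilde f_i=f_i+\lambda_i\|\cdot\|^2/2$ is convex and $2\lambda_i$-Lipschitz. So $F=\frac1{2m\Lambda^2}\sum_i\lambda_i\tilde f_i$ is convex and $1$-Lipschitz. Put $\Psi=F+\|\cdot\|^2/2$.

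Take an $\eta$-net of the ball of radius $3$ with at most $(7/\eta)^p$ points. For each net point $\xi'$, put the minimizer of $\Psi-\langle\xi',\cdot\rangle$ over $\Omega$ into $Z$.

Fix $z\in\Omega$. Given $\|\xi\|\le3$, let $\xi'$ be a nearest net point and $v$ its minimizer. Strong convexity gives

$$\Psi(v)-\langle\xi,v-z\rangle\le\Psi(z)+\langle\xi'-\xi,v-z\rangle-\tfrac12\|v-z\|^2\le\Psi(z)+\tfrac12\eta^2.$$

By the minimax theorem, there is a random $v\in Z$, with mean $\bar z$, such that $\mathbb E\Psi(v)+3\|\bar z-z\|\le\Psi(z)+\eta^2/2$. Since $\Psi$ is $2$-Lipschitz,

$$\big[\mathbb EF(v)-F(\bar z)\big]+\tfrac12\mathbb E\|v-\bar z\|^2+\|\bar z-z\|\le\tfrac12\eta^2.\tag{5}$$

All three terms on the left are nonnegative. Thus $e_i=\mathbb E\tilde f_i(v)-\tilde f_i(\bar z)$ lies in $[0,2\lambda_i\eta]$, and

$$\|e\|_S^2\le\frac{2\eta}m\sum_i\lambda_ie_i=4\eta\Lambda^2\big[\mathbb EF(v)-F(\bar z)\big]\le2\Lambda^2\eta^3.$$

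By (5), $\mathbb Ef_i(v)-f_i(z)$ differs from $e_i$ by at most $\lambda_i\eta^2/2$. The lemma follows, since $\sqrt2+1/2<2$. ∎

**Proof of Theorem 1.**

*(i)* Rescale so that $R=1$ and $\mathcal X=[0,1]^\ell$. Put $H=\{h_p:p\in\mathcal P\}$. The class $G=\operatorname{aconv}H$ approximates $G_U$ within $\rho/4$.

Fix $w$, and let $v_i\in V$ be the approximation of $p\mapsto h_p(B_i)$ from Lemma 2. The vectors $(v_i(p))_{i\le m}$ span a space of dimension at most $N$. The orthogonal projection $\Pi_w$ onto it satisfies $\mathbb E_{p\sim w}\|(I-\Pi_w)h_p\|_S^2\le a^2$.

Now apply the minimax theorem to $\operatorname{tr}((I-T)\Sigma)$. Here $T$ ranges over symmetric matrices with $0\preceq T\preceq I$ and $\operatorname{tr}T\le N$, and $\Sigma$ ranges over the compact set $\operatorname{conv}\{hh^\top/m:h\in H\}$. We obtain one $T$ with $h^\top(I-T)h/m\le a^2$ for all $h\in H$. Let $\Pi$ project onto the eigenvectors of $T$ with eigenvalue at least $1/2$. Then $\operatorname{rank}\Pi\le2N$ and $I-\Pi\preceq2(I-T)$, so

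$$\|(I-\Pi)h\|_S\le\sqrt2\,a\qquad(h\in H).$$

In the supremum norm, $\mathcal P$ has an $\epsilon$-net of size at most $(1+4/\epsilon)^{(q+1)^\ell}$. The map $p\mapsto(I-\Pi)h_p$ is $1$-Lipschitz. Dudley's entropy integral, together with $a\ge2^{-J}$, therefore gives

$$\mathfrak R((I-\Pi)G)=\mathfrak R\big((I-\Pi)(H\cup-H)\big)\le Ca\sqrt{(q+1)^\ell J/m}.$$

The set $\Pi G$ is covered by $(5/\rho)^{2N}$ balls of radius $\rho$ in the range of $\Pi$. Such a ball has Rademacher complexity at most $\rho\sqrt{2N/m}$. By Lemma 1,

$$\sqrt m\,\mathfrak R(\varphi\circ G)\le(2qJ)^C\Big(2^{\ell J/2}\sqrt{\log(5/\rho)}+\rho^{-1}2^{-J(r+1)/(2r)}\Big).$$

Taking $J=\big\lceil\frac{2r}{r\ell+r+1}\log_2\frac2\rho\big\rceil$ proves (2).

*(ii)* Let $\Pi$ project onto $\operatorname{span}\Phi_{\rm diff}$, which we regard as a subspace of $\mathbb R^d$. The vector $x_0=(I-\Pi)\Phi(x)$ is the same for all $x\in P_S$. So on the sample,

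$$h_u(B)=\max_{x\in B}\langle\Pi u,\Pi\Phi(x)\rangle+\langle u,x_0\rangle.$$

Hence $G_U\subseteq\operatorname{aconv}H$, where $H$ consists of the constant $2R$ and the functions $2\max_{x\in B}\langle e,\Pi\Phi(x)\rangle$ for unit vectors $e\in\mathbb R^d$.

Take a $1/2$-net of the unit sphere with at most $5^d$ points. For a net point $e_0$, consider the chart

$$e(z)=z/2+\sqrt{1-\|z\|^2/4}\;e_0,\qquad z\perp e_0,\ \|z\|\le1.$$

It covers all unit vectors within $1/2$ of $e_0$. The gradient and Hessian of $2\langle e(z),\Pi\Phi(x)\rangle$ have norm at most $2R$. For $a<2R$, Lemma 4 with $\eta=(a/4R)^{2/3}$ gives

$$M(H,a)\le1+5^d(7/\eta)^{d-1}\le(CR/a)^{2(d-1)/3}.$$

For $a\ge2R$ we have $M(H,a)=0$. Apply Lemma 3 with $\beta=2(d-1)/3$.

*(iii)* Rescale so that $\sigma=1$. Cover $\mathbb R^\ell$ by the unit balls centered at the points $b\in\ell^{-1/2}\mathbb Z^\ell$. The value, gradient and Hessian of $z\mapsto e^{-\|z-x\|^2}$ have norm at most $4e^{-\|z-x\|^2/2}$. On the ball around $b$, this is at most $7e^{-\|b-x\|^2/4}$.

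Put $\lambda_{i,b}=7\max_{x\in B_i}e^{-\|b-x\|^2/4}$ and $\Lambda_b^2=\frac1m\sum_i\lambda_{i,b}^2$. Then $\Lambda_b\le7$ and $\sum_b\Lambda_b^2\le C_\ell\bar r$.

If $2\Lambda_b\le a$, the zero vector approximates all classifiers from the ball around $b$. On the other balls use Lemma 4. With $\beta=2\ell'/3\ge2$, we get

$$M(H_U,a)\le\sum_{b:\,2\Lambda_b>a}7^\ell(2\Lambda_b/a)^{2\ell/3}\le7^\ell\sum_b(2\Lambda_b/a)^\beta\le C_\ell\,\bar r\,a^{-\beta}.$$

Apply Lemma 3 with $L=(C_\ell\bar r)^{1/\beta}$.

*(iv)* Let $\mathcal T$ be the set of sign vectors $(\operatorname{sign}(h_u(B_i)-t))_i$, for $u\in U$ and $t\in\mathbb R$. Since $h_u=\frac12\int_{-R}^R\operatorname{sign}(h_u-t)\,dt$, we have $G_U\subseteq\operatorname{aconv}(R\mathcal T)$.

We bound the VC dimension $n$ of $\mathcal T$ by a counting argument like that of Sabato and Tishby. Put $k=d^*+1$ and $r=\max_i|B_i|$, and suppose that $n\ge k$. The shattered bags contain at most $nr$ instances. Among these, each nonempty superlevel set of $\langle u,\Phi(\cdot)\rangle$ equals $\{x:\langle u,\Phi(x)-\Phi(x')\rangle\ge0\}$ for one of the instances $x'$. Sauer's lemma gives

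$$2^n\le1+nr(enr/k)^k\le2(enr/k)^{2k}.$$

Hence $n\le v$. By Haussler (1995), $\mathcal T$ has an $\epsilon$-net of size at most $e(n+1)(2e/\epsilon)^n$ in normalized Hamming distance. Thus $M(R\mathcal T,a)\le(CR/a)^{2v}$. Apply Lemma 3 with $\beta=2v$. ∎

### A.2 Proof of Theorem 2

We use the following consequence of Sauer's lemma.

**(S)** For large $n$, any set of at least $\frac12(3/2)^n$ vectors in $\{\pm1\}^n$ shatters at least $n/10$ coordinates.

In particular, (S) applies to any set that contains half of all sign vectors.

**Lemma 5.** *Let $F_i,\psi_i$, $i\le n$, be real functions on a probability space. Suppose that $|F_i|\le2$, $\mathbb EF_i=0$, $\mathbb EF_i\psi_j=\mathbf 1[i=j]$, and $\sum_j\psi_j^2\le\tau^2$ everywhere, with $\tau\ge2$. Then for at least half of all $y\in\{\pm1\}^n$, there is a function $0\le w_y\le1$ such that $y_i\mathbb E[F_iw_y]\ge c/(\tau\sqrt{\log\tau})$ for all $i$.*

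*Proof.* Let $\Psi_y=\sum_jy_j\psi_j$. Let $\bar\Psi_y$ be its truncation to $[-T,T]$, where $T=\tau\sqrt{2\log(24\tau)}$. For uniform $y$, Hoeffding's inequality gives, at every point,

$$\mathbb E_y|\Psi_y-\bar\Psi_y|\le3\tau e^{-T^2/(2\tau^2)}=1/8.$$

So at least half of all $y$ satisfy $\mathbb E|\Psi_y-\bar\Psi_y|\le1/4$, and then $y_i\mathbb EF_i\bar\Psi_y\ge1/2$. Take $w_y=(1+\bar\Psi_y/T)/2$. ∎

**Lemma 6.** *Fix $p\ge1$ and $A\ge1$, and put $k=2p+2$ and $\Omega=[-p,2]\times[0,1]^{p-1}$. There are constants $K,C$, depending only on $p$ and $A$, such that the following holds for all small $\epsilon>0$.*

*Let $I=(K\epsilon\mathbb Z\cap[0,1])^p$. For $i=(\omega_i,t_i)\in I$, put $\theta_i=(1,\omega_i)$ and $f_i(z)=\gamma_i(\langle\theta_i,z\rangle)$. Assume that $\gamma_i$ is continuous on $[-p,p+1]$, that it is smooth on each side of $t_i$ with its first $k$ derivatives bounded by $A$, and that $\gamma_i'$ jumps up by at least $1/A$ at $t_i$. Then there are functions $\psi_j$, $j\in I$, supported in $\Omega$ and of integral zero, such that $G_{ij}=\int f_i\psi_j$ satisfies*

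$$G_{ii}-\sum_{j\ne i}|G_{ij}|\ge1\quad\text{for all }i,\tag{6}$$

*and $\int(\sum_j\psi_j^2)^{1/2}\le C\epsilon^{-(p+3)/2}$.*

*Proof.* Write $z=(z_1,z')$. Let $\chi$ be a smooth probability density with compact support in $(0,1)^{p-1}$; for $p=1$ take $\chi=1$. Let $\zeta$ be smooth, with compact support in $(-1,1)$ and $\zeta^{(k-2)}(0)=2A$. Take $K\ge4$, and put

$$\psi_j(z)=\epsilon^{-2}\chi(z')\,\zeta^{(k)}\big((\langle\theta_j,z\rangle-t_j)/\epsilon\big).$$

At any $z$, at most one $\psi_j$ is nonzero for each direction $\omega$, and there are at most $\epsilon^{-(p-1)}$ directions. This gives the last assertion.

A change of variables gives

$$G_{ij}=\epsilon^{-1}\int\zeta^{(k)}(s)F(t_j+\epsilon s)\,ds,\qquad F(t)=\int\chi(z')\gamma_i\big(t+\langle\omega_i-\omega_j,z'\rangle\big)\,dz'.$$

For $i=j$, the function $\gamma_i(t_i+\epsilon s)$ equals an affine function of $s$ plus $b\epsilon s_++O(\epsilon^2)$, with $b\ge1/A$. Since $\int\zeta^{(k)}(s)s_+\,ds=2A$, we get $G_{ii}\ge2-O(\epsilon)$.

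For $i\ne j$, let $\Delta=\|i-j\|_1\in[K\epsilon,p]$. We claim that $|F^{(k)}|\le C\Delta^{1-k}$ on $[t_j-\epsilon,t_j+\epsilon]$.

- If $\|\omega_i-\omega_j\|_1\le\Delta/3$, the argument of $\gamma_i$ never reaches $t_i$. Hence $|F^{(k)}|\le A$.
- Otherwise some coordinate of $\omega_i-\omega_j$ has absolute value at least $\Delta/(3p)$. Integration by parts in that coordinate moves $k-1$ derivatives onto $\chi$ and gives the claim.

Integrating by parts in $s$ now gives $|G_{ij}|\le C(\epsilon/\Delta)^{k-1}$. Since $k-1>p$, summing over the lattice gives $\sum_{j\ne i}|G_{ij}|\le CK^{1-k}$, with $C$ independent of $K$. A large $K$ yields (6). ∎

**Proof of Theorem 2.**

*(i)* In this part, constants may depend on everything except the large integer $Q$ below.

*Local interpolation.* Fix finitely many distinct interior points $c_k$ of the cube and an integer $s$. The function space of the Gaussian kernel contains $e^{-\sigma\|x\|^2}p(x)$ for every polynomial $p$. By Hermite interpolation, the derivatives up to order $s$ at all the $c_k$ can be prescribed through a bounded linear map into this space. Thus, for any functions $f_k$ whose derivatives up to order $s+1$ are bounded by a constant on the unit ball, there is $u\in U$ with

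$$\langle u,\Phi(c_k+x)\rangle=c\,f_k(x)+O(\|x\|^{s+1}),\qquad\|x\|\le1.\tag{7}$$

The constant $c>0$ does not depend on the $f_k$.

*Bags of size $r$.* Let $M(\theta)=\max_{k\le r}\cos\theta_k$, with Fourier coefficients $\hat M(\nu)$. We have $M=1-\int_{-1}^1\prod_k\mathbf 1[\cos\theta_k<t]\,dt$. Substituting $t=\cos\alpha$ gives, for positive integers $\nu_k$,

$$|\hat M(\nu)|=\frac1{\pi^r\prod_k\nu_k}\left|\int_0^\pi\sin\alpha\prod_{k=1}^r\sin(\nu_k\alpha)\,d\alpha\right|.$$

Let $\mathcal N$ be the set of the $Q^{r-1}$ vectors with

$$\nu_1,\dots,\nu_{r-1}\in\{Q,\dots,2Q-1\},\qquad\nu_r=\sum_{k<r}\nu_k+(r\bmod2).$$

All their entries lie in $[Q,2rQ]$. For $\nu\in\mathcal N$, expand $\prod_k\sin(\nu_k\alpha)$ into exponentials. The two sign patterns $\pm(1,\dots,1,-1)$ together contribute a term of modulus $2^{-r}\cdot4$ to the integral if $r$ is even, and $2^{-r}\pi$ if $r$ is odd. Every other pattern has frequency at least $2Q$ in absolute value and contributes $O(1/Q)$. Hence

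$$|\hat M(\nu)|\ge cQ^{-r}\qquad(\nu\in\mathcal N).\tag{8}$$

Draw $\omega=(\omega_1,\dots,\omega_r)$ uniformly from $([0,2]^\ell)^r$ and, independently, $\theta$ uniformly from $[0,2\pi]^r$. Let $x=(x_1,\dots,x_r)$ range over the grid $\frac{2\pi}Q\{0,\dots,Q-1\}^{r\ell}$, and write $\omega\cdot x=(\langle\omega_k,x_k\rangle)_k$. Let $\chi_\nu(\omega)$ be the indicator of the event that $\nu_k\omega_k\in[Q,2Q]^\ell$ for all $k$, divided by the probability of this event. Then $\chi_\nu\le C$. Put

$$F_x=M(\theta+\omega\cdot x)-\hat M(0),\qquad\psi_x=\operatorname{Re}\sum_{\nu\in\mathcal N}b_\nu e^{-\mathrm i\langle\nu,\omega\cdot x\rangle},\qquad b_\nu=\frac{\chi_\nu(\omega)e^{-\mathrm i\langle\nu,\theta\rangle}}{|\mathcal N|\,\hat M(\nu)}.$$

Clearly $|F_x|\le2$ and $\mathbb EF_x=0$. Averaging first over $\theta$ shows that $\mathbb EF_x\psi_{x'}$ is the mean of $\cos\langle\xi,x-x'\rangle$ over $\xi\in[Q,2Q]^{r\ell}$. This mean is $\mathbf 1[x=x']$.

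To bound $\sum_x\psi_x^2$, we use the large sieve (Montgomery and Vaughan, 1973). If the numbers $\alpha_j$ are $\epsilon$-separated modulo $1$, then

$$\sum_{t=0}^{Q-1}\Big|\sum_jb_je^{-2\pi\mathrm i\alpha_jt}\Big|^2\le(Q+\epsilon^{-1})\sum_j|b_j|^2.$$

Fix $\omega$ and $\theta$, and consider only those $\nu$ with $\chi_\nu(\omega)\ne0$. For each $k$, the distinct numbers $\nu_k\omega_{k,1}/Q$ lie in $[1,2]$. They are $1/(2rQ)$-separated, because $\omega_{k,1}\ge1/(2r)$. Splitting $[1,2]$ into halves gives two families that are equally well separated modulo $1$. Apply the large sieve to the first coordinate of each $x_k$ in turn, and then sum over the other coordinates. By (8),

$$\sum_x\psi_x^2\le CQ^{r\ell}\sum_\nu|b_\nu|^2\le CQ^{r\ell+r+1}=:\tau^2.$$

Fix a small $\eta'>0$, and keep only the grid points whose coordinates are all at most $Q^{-\eta'}$. There are $n\ge cQ^{(1-\eta')r\ell}$ of them. For each one, let $B_x=\{c_k+x_k:k\le r\}$. Apply (7) to $f_k(z)=\cos(\theta_k+\langle\omega_k,z\rangle)-\hat M(0)$, with $s$ large enough. This gives shapelets $u(\omega,\theta)\in U$, continuous in $(\omega,\theta)$, such that

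$$h_{u(\omega,\theta)}(B_x)=cF_x+O(\tau^{-2}).$$

With $w_y$ from Lemma 5, the function $\mathbb E[w_yh_{u(\omega,\theta)}]$ realizes the labels $y$ with margin at least $c/(\tau\sqrt{\log\tau})$. On these finitely many bags it agrees with a member of $\operatorname{conv}(H_U)$, since $0\le w_y\le1$ and $0\in H_U$. By (S), at least $n/10$ bags are shattered with this margin. Take $Q$ as large as $\rho$ permits, and $\eta'$ small in terms of $\eta$. This proves the first claim.

*Unrestricted bags.* Use $k$ points $c_1,\dots,c_k$. Let $Q$ be a power of two, and let $(\mathsf H_{ab})$ be a Hadamard matrix of order $Q$ whose first row is all ones. For $a\in\{2,\dots,Q\}^k$, let $B_a$ consist of the points $c_j+tQ^{-2}e_1$, where $j\le k$ and

$$t\in\{b+\tfrac12:1\le b\le Q\}\cup\{b:\mathsf H_{a_jb}=-1\}.$$

Draw $b$ uniformly from $\{1,\dots,Q\}^k$, and put $f_j(z)=-(z_1-b_jQ^{-2})^2+2^{-k-2}Q^{-4}$. The maximum of these local functions over $B_a$ is

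$$F_a=-\frac1{4Q^4}\Big(\prod_j\frac{1+\mathsf H_{a_jb_j}}2-2^{-k}\Big).$$

Lemma 5 applies with $\psi_a=-2^{k+2}Q^4\prod_j\mathsf H_{a_jb_j}$ and $\tau=CQ^{4+k/2}$. All instances are within $2/Q$ of some $c_j$, so (7) again holds with error $O(\tau^{-2})$ for large $s$. As before, $(Q-1)^k/10$ bags are shattered with margin $cQ^{-4-k/2}/\sqrt{\log Q}$. Taking $k$ large proves the second claim.

*(ii)* Apply Lemma 6 with $p=\ell-1$ and $f_i(z)=(\langle\theta_i,z\rangle-t_i)_+$. Put $n=|I|\ge c\epsilon^{-p}$ and $T=C\epsilon^{-(p+3)/2}$. By (6), the function $\Psi_y=\sum_jy_j\psi_j$ satisfies $y_i\int f_i\Psi_y\ge1$. For uniform $y$ we have $\mathbb E\|\Psi_y\|_1\le T$, so at least half of all $y$ have $\|\Psi_y\|_1\le2T$.

Let $\mathcal K=\operatorname{conv}f(\Omega)\subset\mathbb R^n$. The positive and negative parts of $\Psi_y$ have equal mass. For each such $y$, normalizing them gives points $a_y,b_y\in\mathcal K$ with $y_i(a_y-b_y)_i\ge1/T$ for all $i$.

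The set $\frac34\mathcal K+\frac14b_y$ lies in $\mathcal K$. It occupies at least a fraction $(3/4)^n$ of the volume of $\mathcal K$, measured in the affine hull. Hence some point $o\in\mathcal K$ belongs to at least $\frac12(3/2)^n$ of these sets. For the corresponding $y$, we have $o+\frac14(a_y-b_y)\in\mathcal K$.

With $c=c_\ell$ small, put

$$B_i=\{cR(\theta_i,-t_i-o_i),\ cR(0,-o_i)\},\qquad u(z)=c(z,1).$$

These satisfy the norm constraints, and $h_{u(z)}(B_i)=c^2R(f_i(z)-o_i)$. So all the selected labelings are realized in $\operatorname{conv}(H_U)$ with margin $c^2R/(4T)$. Apply (S), with $\epsilon$ of order $(\rho/R)^{2/(p+3)}$.

*(iii)* Take $\sigma=1$. We first construct $n_0$ bags $B_i$ of size at most two and compactly supported signed measures $\mu_j$ with two properties:

- The matrix $G_{ij}=\int h_{\Phi(z)}(B_i)\,d\mu_j(z)$ satisfies (6).
- For independent centered $\xi_j$ of variance at most $s^2$, the total variation norm satisfies $\mathbb E\|\sum_j\xi_j\mu_j\|\le sT$, where $T=C_\ell\, n_0^{(\ell'+3)/(2\ell')}$.

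For $\ell\le3$, take widely separated singletons, and let $\mu_j$ be a mass of $2$ at the $j$-th one.

For $\ell>3$, use the indices of Lemma 6 with $p=\ell$. Put $B_i=\{\alpha_+\theta_i,\alpha_-\theta_i\}$, where $\alpha_\pm=(t_i\pm1)/\|\theta_i\|^2$. Then

$$h_{\Phi(z)}(B_i)=e^{-\|z\|^2}\gamma_i(\langle\theta_i,z\rangle),\qquad\gamma_i(t)=\max_\pm\exp\big(2\alpha_\pm t-\alpha_\pm^2\|\theta_i\|^2\big).$$

The two branches cross only at $t_i$, where the derivative jumps by at least $4/(e\ell)$. So Lemma 6 applies, and we take $d\mu_j=e^{\|z\|^2}\psi_j\,dz$. In both cases, $n_0$ can be chosen within a constant factor of any large number.

Now let $Q$ be a power of two with $r/2<Q\le r$, let $\mathsf H$ be as above, and take points $c_1,\dots,c_Q\in\mathbb R^\ell$. For $2\le a\le Q$, put

$$B_{a,i}=\bigcup_{b:\,\mathsf H_{ab}=1}(B_i+c_b).$$

This bag has at most $Q\le r$ instances. Given labels $(y_{a,j})$, let $\mu_y$ be the sum over $b$ of the measures $Q^{-1}\sum_{a,j}y_{a,j}\mathsf H_{ab}\mu_j$, the $b$-th one translated by $c_b$. As the points $c_b$ move apart, orthogonality of the rows gives

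$$\int h_{\Phi(z)}(B_{a,i})\,d\mu_y\longrightarrow\sum_b\frac{1+\mathsf H_{ab}}{2Q}\sum_{a',j}y_{a',j}\mathsf H_{a'b}G_{ij}=\frac12\sum_jy_{a,j}G_{ij}.$$

By (6), for sufficiently distant points, $y_{a,i}$ times the integral is at least $1/3$ for all $y,a,i$.

For uniform $y$ we have $\mathbb E\|\mu_y\|\le T\sqrt Q$. So $G_U$ realizes at least half of all labelings with margin $1/(6T\sqrt Q)$. Choose $n_0$ of order $(\rho\sqrt Q)^{-2\ell'/(\ell'+3)}$, so that this margin is at least $\rho$. Applying (S) to the $(Q-1)n_0$ bags proves (iii).

*The last assertion.* Draw one of the $n$ bags uniformly, and give it an independent uniform label. Let $Y_i$ be the sum of the sample labels on the $i$-th bag. Choose $g$ that realizes the signs of the $Y_i$ with margin $\rho$. Then $\mathcal E_D(g)=1/2$, and

$$\mathcal E_D(g)-\mathcal E_\rho(g)=Z:=\frac1{2m}\sum_i|Y_i|.$$

We have $\mathbb EY_i^2=m/n$ and $\mathbb EY_i^4\le4(m/n)^2$. Hölder's inequality gives $\mathbb E|Y_i|\ge\frac12\sqrt{m/n}$, so $\mathbb EZ\ge\frac14\sqrt{n/m}$. Replacing one example changes $Z$ by at most $1/m$. McDiarmid's inequality then gives $\Pr[Z<\frac18\sqrt{n/m}]\le e^{-n/32}$. ∎
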